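# Matrix-valued optimal designs and quantum tomography: the sharp dimension-free exponent for deterministic first-order algorithms is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing $\log\det M(W)$ over $n\times n$ nonnegative definite matrices $W$ of unit trace, where $M$ is a positive linear map. This covers D-optimal design of inputs with fixed power, and maximum likelihood quantum state tomography. A multiplicative algorithm is shown to reach efficiency $e^{-\varepsilon}$ within $O(\varepsilon^{-3/4}\log^2(2n/\varepsilon))$ gradient evaluations, uniformly in $M$. Earlier uniform bounds are of order $\varepsilon^{-1}\log n$. Conversely, if the dimensions may be polynomially large in $1/\varepsilon$, then every deterministic algorithm that sees $M$ only through applications of $M$ and its adjoint needs order $\varepsilon^{-3/4}$ of them in the worst case. The upper bound also holds for the $p$th mean criteria with $0<p<1$.

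## 1. A class of matrix-valued design problems

In the approximate theory of optimal design [Pukelsheim (1993)], a design on a finite set is a probability vector. We study the computational problem that arises when this vector is replaced by a matrix. Suppose an experimenter chooses an input $x\in\mathbb R^n$ of unit length and observes the vector

$$y=(\theta_1X_1+\cdots+\theta_mX_m)x+e,$$

where the matrices $X_j$ are known and $e$ is standard normal. Problems of this type occur in input design for linear systems [Goodwin and Payne (1977)]. The Fisher information for $\theta$ has entries $x^\top X_j^\top X_kx$. A design measure on the unit sphere therefore matters only through its second moment matrix $W$, which ranges over

$$\Omega=\{W: W\ge0,\ \operatorname{tr}W=1\}.$$

Its information matrix $M(W)$ has entries $\operatorname{tr}(X_jWX_k^\top)$.

More generally, let $M$ be any linear map from symmetric $n\times n$ matrices to symmetric $m\times m$ matrices that is *positive*, meaning that $W\ge0$ implies $M(W)\ge0$. We assume $M(I)>0$. Finite design spaces correspond to $M(W)=\sum_iW_{ii}A_i$ with $A_i\ge0$. Inequalities between matrices refer to the nonnegative definite ordering. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|^2=\langle A,A\rangle$, and $M^*$ for the adjoint of $M$.

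The criteria to be maximized over $\Omega$ include:

(i) the D-criterion $\phi(W)=m^{-1}\log\det M(W)$;

(ii) the Bayesian D-criterion, which averages (i) over a finitely supported prior on $M$;

(iii) the log-likelihood of quantum state tomography [Hradil (1997)], $\phi(W)=\sum_jp_j\log\langle B_j,W\rangle$, where $B_j\ge0$ are nonzero and $p_j$ are observed relative frequencies;

(iv) the $p$th mean criterion $\phi(W)=p^{-1}\log\operatorname{tr}(M(W)^p)$, $0<p<1$.

With $\phi^*=\sup_\Omega\phi$, the *efficiency* of $W$ is $\exp\{\phi(W)-\phi^*\}$. The gradient of $\phi$ is denoted by $D(W)$. For (i) it is $m^{-1}M^*(M(W)^{-1})$. Everything below also holds for complex Hermitian $W$, with conjugate transposes in place of transposes.

The multiplicative algorithm of Silvey, Titterington and Torsney (1978), with power one, has the following matrix form [Lin, Cheng and Li (2021)].

**Algorithm I.** Starting from $W_0=I/n$, take $W_{t+1}\in\Omega$ proportional to $\exp\{\log W_t+\log D(W_t)\}$.

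We shall analyze a variant that takes much longer steps and accumulates their results.

**Algorithm II.** Given $0<\varepsilon\le1$, put

$$L=\lceil 2\log(n/\varepsilon)+16\rceil,\qquad \tau=\frac{\sqrt\varepsilon}{32L},\qquad c_t=\frac{(1+\tau)^t}{n},\qquad a_t=c_t-c_{t-1}.$$

Let $N$ be the first $t$ with $c_t\ge L/\varepsilon$, and let $\eta=1/(nN)$. Set $Y_0=Z_0=I/n$. For $t=1,\ldots,N$, perform two steps.

*Step 1.* With $S_t=Z_{t-1}^{1/2}$, define a function of an arbitrary $n\times n$ matrix $U$ by

$$g_t(U)=\|U-S_t\|^2+a_t\|U\|^2-c_t\,\phi(Y_{t-1}+a_tUU^\top).\tag{1}$$

Put $\kappa=5+8a_t$ and $j_t=\lceil3\sqrt\kappa\log(6\kappa)\rceil$. Starting from $U^{(0)}=\tilde U^{(0)}=S_t$, iterate

$$U^{(j+1)}=\tilde U^{(j)}-\frac{\nabla g_t(\tilde U^{(j)})}{\kappa},\qquad \tilde U^{(j+1)}=U^{(j+1)}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(U^{(j+1)}-U^{(j)}),\tag{2}$$

and let $U_t=U^{(j_t)}$.

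*Step 2.* Compute

$$
\begin{aligned}
Y_t&=Y_{t-1}+a_tU_tU_t^\top, & V_t&=a_t\{c_tD(Y_t)-I\},\\
R_t&=(I-V_t)^{-1}, & Z_t&=\exp(\log Z_{t-1}+R_t-I)+\eta I.
\end{aligned}\tag{3}
$$

The output is $\hat W=Y_N/\operatorname{tr}Y_N$.

Informally, $Y_t/c_t$ is the current design, $c_tD(Y_t)$ is the gradient there, and $Z_{t-1}$ proposes where further mass should go. When $V_t$ is small we have $R_t-I\approx V_t$, so $Z_t$ follows a multiplicative update with the large power $a_t$. The proposal is not used as it stands. The exact minimizer of (1) satisfies $U=R_tS_t$, so the mass actually added is close to $a_tR_tZ_{t-1}R_t$.

On finite design spaces, Yu (2010) proved monotonicity of the multiplicative algorithm for a broad class of criteria, and convergence under further conditions. He viewed the algorithm as conditional minimization on an enlarged space, and suggested using this view to build new algorithms. Rates came later. For the average of the first $t$ iterates, an error bound of order $(\log n)/t$ was obtained by Cohen, Cousins, Lee and Yang (2019) for D-optimality with rank-one $A_i$, by Lin, Cheng and Li (2021) for tomography, and by Zhao (2022) for a class of problems on symmetric cones. Chu and Li (2026) unify such results on the simplex.

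These bounds are *dimension-free*: they hold uniformly over the data and involve the dimensions only through logarithms. To our knowledge, $O(\varepsilon^{-1}\log n)$ is the best previously published bound of this kind for the matrix problem. Faster guarantees involve powers of the dimension or quantities that depend on the instance [see, e.g., Hanzely, Richtárik and Xiao (2021) and Li et al. (2026) for finite designs]. General theory does not determine the right exponent. Smooth convex functions on a Euclidean ball can be minimized in order $\varepsilon^{-1/2}$ steps [Nesterov (2004)], whereas functions that are merely smooth relative to the entropy can require order $\varepsilon^{-1}$ [Aguirre and Ostrovskii (2026)].

## 2. Main results

We show that for criteria (i)–(iii) the exponent is neither $1/2$ nor $1$, but $3/4$. For the upper bound, let $\phi$ be twice continuously differentiable on positive definite matrices, with $\phi^*$ its supremum over the positive definite members of $\Omega$. We impose three conditions.

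- $\phi$ is concave and logarithmically homogeneous:
$$\phi(sW)=\phi(W)+\log s,\qquad s>0.\tag{4}$$
Hence $D(sW)=D(W)/s$ and $\langle D(W),W\rangle=1$.

- Added mass has diminishing returns:
$$0<W\le W'\quad\Longrightarrow\quad 0\le D(W')\le D(W).\tag{5}$$

- The curvature is controlled by the gradient: for $W>0$ and $n\times n$ matrices $U,H$ with $UU^\top\le W$,
$$-\phi''(W)[\Delta,\Delta]\le8\langle D(W),HH^\top\rangle,\qquad \Delta=UH^\top+HU^\top.\tag{6}$$

**Theorem 1 (Upper bound).** *Assume that $\phi$ is concave and satisfies (4)–(6). Then Algorithm II is well defined, and $\phi^*-\phi(\hat W)\le\varepsilon$. The number of evaluations of $D$ is at most*

$$C\{\varepsilon^{-3/4}L\log(2/\varepsilon)+\varepsilon^{-1/2}L^2\}=O\big(\varepsilon^{-3/4}\log^2(2n/\varepsilon)\big),$$

*where $C$ is an absolute constant.*

We verify the conditions for the criteria of Section 1.

*Criteria (i)–(iii).* For the D-criterion, concavity and (4) are standard, and (5) holds because inversion reverses the matrix ordering. For (6), put $E=M(\Delta)$ and take any $A\ge M(W)$. Since $(sU-H)(sU-H)^\top\ge0$, positivity of $M$ gives

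$$s^2A-sE+M(HH^\top)\ge0\qquad\text{for all real }s.$$

Choose a basis $z_1,\ldots,z_m$ that is orthonormal with respect to $A$ and diagonalizes $E$. Taking discriminants gives $(z_j^\top Ez_j)^2\le4z_j^\top M(HH^\top)z_j$. Summing over $j$,

$$\operatorname{tr}(A^{-1}EA^{-1}E)\le4\operatorname{tr}\{A^{-1}M(HH^\top)\}.\tag{7}$$

With $A=M(W)$ this is (6), with constant 4. The conditions are preserved by averaging, which covers (ii) and (iii).

*Criterion (iv).* Concavity and (4) are again standard. The gradient is $M^*(M(W)^{p-1})/\operatorname{tr}(M(W)^p)$, and

$$A^{p-1}=\frac{\sin p\pi}{\pi}\int_0^\infty s^{p-1}(A+sI)^{-1}\,ds.$$

This gives (5). Applying (7) to $M(W)+sI$ and integrating, we get

$$-\phi''(W)[\Delta,\Delta]\le4\langle D(W),HH^\top\rangle+p\langle D(W),\Delta\rangle^2.$$

By the Cauchy–Schwarz inequality and $\langle D(W),UU^\top\rangle\le1$, the last term is at most $4p\langle D(W),HH^\top\rangle$. Thus (6) holds.

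The lower bound applies to more than gradient methods. In one *round*, an algorithm chooses symmetric matrices $W$ and $\Lambda$, of orders $n$ and $m$, and receives $M(W)$ and $M^*(\Lambda)$ exactly. These matrices need not be nonnegative definite. The algorithm knows $n$ and $m$ and may do unlimited computation between rounds, but it has no other access to $M$. We call such an algorithm *first-order*. For the D-criterion, $\phi(W)$ and $D(W)$ can be found in two rounds.

**Theorem 2 (Lower bound).** *For each integer $\ell\ge2$ there are dimensions $m=O(\ell^{10})$ and $n=O(\ell^{54})$ with the following property. For every deterministic first-order algorithm that returns a design $\hat W\in\Omega$ after at most $\ell^3$ rounds, there is a map*

$$M(W)=\operatorname{Diag}(\langle B_1,W\rangle,\ldots,\langle B_m,W\rangle),\qquad 0\ne B_i\ge0,\qquad \frac1m\sum_{i=1}^mB_i=I,\tag{8}$$

*for which the D-criterion satisfies $\phi^*-\phi(\hat W)>1/(3000\,\ell^4)$.*

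The map (8) arises in the model of Section 1 when the response consists of $m$ blocks with means $\theta_iB_i^{1/2}x$. Up to an additive constant, its D-criterion is also the tomography log-likelihood for the measurement $\{B_i/m\}$ with equal observed frequencies. Taking $\ell=\lfloor(3000\varepsilon)^{-1/4}\rfloor$ gives the following.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all small $\varepsilon$ and all $n\ge C\varepsilon^{-14}$, the following holds. The least number of rounds in which a deterministic first-order algorithm can guarantee D-efficiency $e^{-\varepsilon}$, over all problems with design matrices of order at most $n$, lies between*

$$c\,\varepsilon^{-3/4}\qquad\text{and}\qquad C\varepsilon^{-3/4}\log^2n.$$

As in Yu (2010), the upper bound rests on an auxiliary variable in which a difficult step becomes tractable. Here that variable is the factor $U$, in the manner of Burer and Monteiro (2003). The outer loop follows accelerated proximal methods [Monteiro and Svaiter (2013), Doikov and Nesterov (2020)]. The exponential update comes from Tsuda, Rätsch and Warmuth (2005), and the term $\eta I$ resembles the device of Herbster and Warmuth (1998). What appears to be new is that a proximal step in $U$ can be paid for by an entropy potential in $Z$, and that this step remains a strongly convex problem throughout the run.

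Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Section 5 compares the two arguments and gives an application to semidefinite programming.

## 3. Explaining the rate

Factorization usually destroys convexity. The function (1) is nevertheless convex if the gradient at the start of iteration $t$ is not too large, namely if

$$a_t\{c_tD(Y_{t-1})-I\}\le\tfrac12I.\tag{9}$$

We first derive the consequences of (9), and then show that the algorithm maintains it.

Some bounds on the parameters will be needed. Since $\log(n/\varepsilon)\le L/2-8$ and $\log L\le L/2$, we have $\log(nL/\varepsilon)\le L$. Hence, for $t\le N$,

$$N\le1+\frac{2L}{\tau}\le\frac{65L^2}{\sqrt\varepsilon},\qquad a_t=\tau c_{t-1}\le\frac1{32\sqrt\varepsilon},\qquad \frac L\eta\le65L^3e^{L/2-8}\le e^L.\tag{10}$$

**Lemma 1.** *If (9) holds, then $V_t\le I/2$ and $\|\nabla g_t(U_t)\|\le\|U_t-S_t\|/10$.*

*Proof.* For any $U$, put $Y=Y_{t-1}+a_tUU^\top$ and $V=a_t\{c_tD(Y)-I\}$. By (5) and (9), $V\le I/2$. Differentiation gives

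$$\nabla g_t(U)=2\{(I-V)U-S_t\}\tag{11}$$

and, with $\Delta=UH^\top+HU^\top$,

$$g_t''(U)[H,H]=2\langle H,(I-V)H\rangle-c_ta_t^2\,\phi''(Y)[\Delta,\Delta].$$

By concavity this is at least $\|H\|^2$. Applying (6) to $\sqrt{a_t}\,U$ shows that it is at most

$$2(1+a_t)\|H\|^2+6a_tc_t\langle D(Y),HH^\top\rangle\le(5+8a_t)\|H\|^2.$$

Thus the Hessian of $g_t$ has its spectrum in $[1,\kappa]$ everywhere.

For such a function, with minimizer $\bar U$, Nesterov's iteration (2) satisfies

$$g_t(U^{(j)})-g_t(\bar U)\le\tfrac12(\kappa+1)e^{-j/\sqrt\kappa}\|S_t-\bar U\|^2$$

[Nesterov (2004); Bubeck (2015), Theorem 3.18]. By strong convexity and the choice of $j_t$,

$$\|U_t-\bar U\|^2\le\frac{\kappa+1}{(6\kappa)^3}\|S_t-\bar U\|^2\le\frac{\|S_t-\bar U\|^2}{(11\kappa)^2}.$$

Therefore $\|\nabla g_t(U_t)\|\le\|S_t-\bar U\|/11$, while $\|U_t-S_t\|\ge10\|S_t-\bar U\|/11$. ∎

The next lemma connects the two steps of the algorithm. It needs no lower bound on $V_t$, whose eigenvalues may be as small as $-a_t$. This is the reason for using $R_t-I$ rather than $V_t$ in (3).

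**Lemma 2.** *If (9) holds, then*

$$\log Z_t\ge\log Z_{t-1}+V_t,\tag{12}$$

$$\operatorname{tr}Z_t\le\operatorname{tr}Z_{t-1}+\langle V_t,U_tU_t^\top\rangle+n\eta.\tag{13}$$

*Proof.* Drop the subscript $t$, and write $Z=Z_{t-1}=S^2$ and $B=R-I$. By Lemma 1, $0<R\le2I$, so $-I<B\le I$. The matrices $V,R,B$ commute, and

$$B=VR,\qquad B-V=V^2R\ge0,\qquad RVR=B+B^2\ge-\tfrac14I.$$

Since $\log(e^A+\eta I)\ge A$ for every symmetric $A$, (12) follows from $B\ge V$.

Let $\Gamma=\nabla g_t(U)/2$. By (11), $U=R(S+\Gamma)$, so that $U-S=BS+R\Gamma$. Lemma 1 gives $20\|\Gamma\|\le\|BS\|+2\|\Gamma\|$, that is, $\|\Gamma\|\le\|BS\|/18$. As $\|BS\|^2=\langle Z,B^2\rangle$, we obtain

$$
\begin{aligned}
\langle V,UU^\top\rangle&=\langle Z,B+B^2\rangle+2\langle BS,R\Gamma\rangle+\langle\Gamma,(B+B^2)\Gamma\rangle\\
&\ge\langle Z,B+B^2\rangle-4\|BS\|\,\|\Gamma\|-\tfrac14\|\Gamma\|^2\\
&\ge\langle Z,B+\tfrac34B^2\rangle\\
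&\ge\langle Z,e^B-I\rangle.
\end{aligned}
$$

The last step uses $e^x\le1+x+3x^2/4$ for $x\le1$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$ [Bhatia (1997), Section IX.3], now yields (13). ∎

**Lemma 3.** *If (9) holds at iterations $1,\ldots,t$, where $0\le t\le N$, then*

$$\phi^*-\phi(Y_t/\operatorname{tr}Y_t)\le\frac{3+\log n}{c_t}\qquad\text{and}\qquad\eta I\le Z_t\le LI.$$

*Proof.* By (5), $\phi$ is increasing, so $\phi^*\le\phi(I)<\infty$. Fix a positive definite $W\in\Omega$ with $\phi(W)\ge\phi^*-1/c_N$. Put $f(X)=\operatorname{tr}X-\phi(X)$ and

$$E_s=c_s\{f(Y_s/c_s)-f(W)\},\qquad G_s=\operatorname{tr}Z_s-\langle W,\log Z_s\rangle.$$

The function $f$ is convex, and its gradient at $Y_s/c_s$ is $-V_s/a_s$. Bounding $f(Y_{s-1}/c_{s-1})$ and $f(W)$ below by the tangent plane at that point gives

$$c_{s-1}f(Y_{s-1}/c_{s-1})+a_sf(W)\ge c_sf(Y_s/c_s)-\langle V_s,W-U_sU_s^\top\rangle.$$

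That is, $E_s-E_{s-1}\le\langle V_s,W-U_sU_s^\top\rangle$. By Lemma 2,

$$G_s-G_{s-1}\le\langle V_s,U_sU_s^\top-W\rangle+n\eta.$$

Now $E_0\le1$, $G_0=1+\log n$ and $Nn\eta=1$. Adding and summing over $s$, we find

$$E_t+G_t\le3+\log n.\tag{14}$$

By (4) and $x-\log x\ge1$, we have $f(X)\ge1-\phi(X/\operatorname{tr}X)$. Hence

$$E_t\ge c_t\{\phi^*-\phi(Y_t/\operatorname{tr}Y_t)\}-1\ge-1.$$

With $z=\operatorname{tr}Z_t$ we also have $G_t\ge z-\log z\ge\max(1,z/2)$. Substitution in (14) gives the first claim, and $z\le8+2\log n\le L$. The bound $Z_t\ge\eta I$ holds by construction. ∎

It remains to establish (9). By (5), the gradient can grow only slowly along the run. If it is large in some direction now, it has been large for many iterations, and by (12) the matrix $\log Z_t$ would have left its permitted range. Cohen et al. (2019) use a related telescoping argument to bound the gradient at an averaged iterate.

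**Lemma 4.** *Inequality (9) holds for $t=1,\ldots,N$.*

*Proof.* Put $h=8L$ and $\rho=(1+\tau)^h$. Then $\rho\le e^{\sqrt\varepsilon/4}\le1+\sqrt\varepsilon/3$. By (10),

$$a_t(\rho-1)\le1/96,\qquad\rho^2L/h\le2/9.\tag{15}$$

Since $D(I/n)$ is nonnegative definite with trace $n$, (5) gives $D(Y_{t-1})\le nI$. For $t\le h$ this implies $c_tD(Y_{t-1})\le\rho I$, and (9) follows from (15).

Let $t>h$, and assume (9) at all earlier iterations. By (12), Lemma 3 and (10),

$$\sum_{s=t-h}^{t-1}V_s\le\log Z_{t-1}-\log Z_{t-h-1}\le\log(L/\eta)\,I\le LI.$$

For each $s$ in this sum, $Y_s\le Y_{t-1}$ and $c_s\ge c_t/\rho$. Thus, by (5),

$$V_s\ge a_s\{\rho^{-1}c_tD(Y_{t-1})-I\}.$$

The corresponding $a_s$ sum to at least $ha_t/\rho$. Consequently

$$c_tD(Y_{t-1})\le\Big(\rho+\frac{\rho^2L}{ha_t}\Big)I,$$

and (9) follows from (15). ∎

*Proof of Theorem 1.* By Lemmas 1 and 4, every iteration is well defined. Lemma 3 gives $\phi^*-\phi(\hat W)\le L/c_N\le\varepsilon$.

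Iteration $t$ uses $j_t+1$ evaluations of $D$. This number is bounded if $a_t\le1$, and is $O(\sqrt{a_t}\log(2/\varepsilon))$ otherwise. The $a_t$ form a geometric sequence with ratio $1+\tau$, so (10) gives

$$\sum_{t\le N}\sqrt{a_t}=O(\tau^{-1}\varepsilon^{-1/4})=O(L\varepsilon^{-3/4}).$$

Together with $N=O(L^2\varepsilon^{-1/2})$, this proves the stated count. ∎

## 4. A matching lower bound

We construct the map (8) while the algorithm runs, changing it only in ways that preserve all earlier answers. This is the resisting oracle method [see Nemirovsky (1992) for linear maps]. For a map of the form (8), round $t$ consists of a symmetric matrix $W_t$ and a vector $\nu_t\in\mathbb R^m$, the diagonal of $\Lambda$. The answers are $(\langle B_i,W_t\rangle)_{i\le m}$ and $\sum_i\nu_{ti}B_i$. The modification

$$B_i\ \longmapsto\ B_i+u_iC,\qquad i=1,\ldots,m,\tag{16}$$

preserves these answers if $\langle C,W_t\rangle=0$ and $u^\top\nu_t=0$. It preserves the average of the $B_i$ if $\sum_iu_i=0$.

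The next lemma allows approximate orthogonality to be made exact, even when the queries are almost linearly dependent. We write $\|\cdot\|_{\rm op}$ for the operator norm.

**Lemma 5.** *Given symmetric $W_1,\ldots,W_t$, there is $\Theta\ge0$ with $\operatorname{tr}\Theta\le t$ and the following property. Whenever $-Q\le C\le Q$, there is a symmetric $\tilde C$ such that*

$$\langle\tilde C,W_s\rangle=0\quad(s\le t),\qquad\|\tilde C-C\|_{\rm op}\le\langle Q,\Theta\rangle.$$

*Proof.* Give the span of the $W_s$ the trace norm. Among its bases of unit vectors, choose one, $H_1,\ldots,H_r$, whose determinant is largest in absolute value. By Cramer's rule its coordinate functionals have norm one (this is Auerbach's lemma). By the Hahn–Banach theorem there are symmetric $H'_j$ with $\|H'_j\|_{\rm op}\le1$ and $\langle H'_j,H_k\rangle=\delta_{jk}$. Take

$$\Theta=\sum_j|H_j|,\qquad\tilde C=C-\sum_j\langle C,H_j\rangle H'_j,$$

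where $|H|=(H^2)^{1/2}$. The claim follows from $|\langle C,H_j\rangle|\le\langle Q,|H_j|\rangle$. ∎

The instance has about $\ell^2$ levels. Each level offers many candidate directions, of which only one is free of cost, and an algorithm needs $\ell$ rounds to learn which. Only then does the next level come into view.

*Proof of Theorem 2.* Put

$$K=\ell^2+1,\qquad J=K+1,\qquad T=\ell^3+1,\qquad\gamma=\frac{\ell}{2\ell-1},$$

$$g=10^4T^2\ell^2,\qquad m=8gJ,\qquad\xi=m^{-2},\qquad b=2T^2m^2,\qquad n=Jb(b+\ell).$$

We may assume that the algorithm uses exactly $T-1$ rounds, and we denote its output by $W_T$.

Divide the $n$ coordinates into *levels* $0,\ldots,K$, each made up of $b+\ell$ *blocks* of $b$ coordinates. Let $\Pi_k$ be the projection onto level $k$.

**The initial map.** The indices $1,\ldots,m$ are divided into groups as follows.

| Group | Number of indices | Initial $B_i$ |
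|---|---|---|
| anchor | $g$ | $J\Pi_0$ |
| link $k$, for $k=1,\ldots,K$ | $4g$ each | $\frac J4(\Pi_{k-1}+\Pi_k)+\frac12I$ |
| end | $g$ | $J\Pi_K$ |
| reserve | $m/2+2g$ | $I$ |

These matrices average to $I$.

**The choices at stage $t$.** Stage $t\le T$ takes place after $W_t$ has been submitted and, if $t<T$, before round $t$ is answered. Let $\Theta_t$ be the sum, over $r\le t$, of the matrices that Lemma 5 provides for $W_1,\ldots,W_r$. Then $\Theta_t$ increases with $t$, has trace at most $T^2$, and satisfies the approximation property of Lemma 5 for $W_1,\ldots,W_t$.

Write $t=(k-1)\ell+s$ with $1\le s\le\ell$. The last stage has $k=K$ and $s=1$. At least $b$ blocks of level $k$ have not yet been selected. Select one on which $\Theta_t$ has trace at most $T^2/b=\xi/2$, and call it block $(k,s)$. Let $F_k$ be the projection onto block $(k,1)$.

If $s=1$ and $k\ge2$, also select a position $i_{k-1}\in\{1,\ldots,b\}$ in block $(k-1,1)$ at which the diagonal entry of $\Theta_t$ is at most $\xi/2$. Let $O_{k-1}$ be the projection onto that single coordinate. We put $O_0=\gamma\Pi_0$. At each stage with $s=1$, define

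$$C_k=O_{k-1}-F_k.$$

For $x\in\mathbb R^n$, let $x_{k,s}\in\mathbb R^b$ be its component in block $(k,s)$. Put $y_{k,1}=x_{k,1}/\sqrt\ell$, and $y_{k,s}=x_{k,s}$ for $s\ge2$. Let $Q_k$ be the projection of $\mathbb R^b$ that sets entry $i_k$ to zero. At each stage $t\ge2$, define $P_t\ge0$ by

$$x^\top P_tx=\begin{cases}\|y_{k,s-1}-y_{k,s}\|^2/16,&s\ge2,\\[2pt] \|Q_{k-1}y_{k-1,\ell}\|^2/16,&s=1.\end{cases}$$

Exactly $\ell$ of these forms belong to each of the levels $1,\ldots,K-1$. They satisfy

$$\sum_{t=2}^TP_t\le\tfrac14I,\qquad\sum_{k=1}^{K-1}(F_k-O_k)\le16\ell^2\sum_{t=2}^TP_t.\tag{17}$$

The first bound holds because each $y_{k,s}$ occurs in at most two forms. For the second, note that $x^\top(F_k-O_k)x=\ell\|Q_ky_{k,1}\|^2$, and apply the Cauchy–Schwarz inequality to

$$Q_ky_{k,1}=\sum_{s=2}^{\ell}Q_k(y_{k,s-1}-y_{k,s})+Q_ky_{k,\ell}.$$

The matrix $P_t$ is dominated by the sum of the projections onto the blocks selected at stages $t-1$ and $t$. Also $\pm C_k\le O_{k-1}+F_k$. For $t\ge2$, each of these dominating matrices has inner product at most $\xi$ with $\Theta_{t-1}$. Lemma 5 therefore gives $\tilde P_t$ and, when $s=1$, $\tilde C_k$, which are orthogonal to $W_1,\ldots,W_{t-1}$ and satisfy

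$$\|\tilde P_t-P_t\|_{\rm op}\le\xi,\qquad\|\tilde C_k-C_k\|_{\rm op}\le\xi.\tag{18}$$

At stage 1 we take $\tilde C_1=C_1$.

**The modifications at stage $t$.** We apply (16) in the following two ways.

(a) If $s=1$, consider the vectors $u$ supported on link $k$ with $|u_i|\le1$, $\sum_iu_i=0$, and $u^\top\nu_r=0$ for $r<t$. Choose an extreme point of this polytope. At most $t$ of its $4g$ entries differ from $\pm1$, so

$$\sum_iu_i^2\ge4g-T\ge\tfrac{16}5g.\tag{19}$$

Apply (16) with this $u$ and $C=(J/4)\tilde C_k$.

(b) If $t\ge2$, let $\mathcal R$ be the set of reserve indices that have not yet been retired, and let $\pi$ be the uniform probability vector on $\mathcal R$. By Carathéodory's theorem there is a probability vector $\mu_t$, supported on at most $t$ points of $\mathcal R$, with $\mu_t^\top\nu_r=\pi^\top\nu_r$ for $r<t$. Apply (16) with $u=m(\mu_t-\pi)$ and $C=\tilde P_t$. Then *retire* the indices in the support of $\mu_t$.

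Round $t$ is answered using the modified map. All later modifications preserve that answer. The algorithm, being deterministic, therefore produces $W_T$ when run on the final map.

**The final map is admissible.** The average of the $B_i$ is still $I$. Since $\pm C_k\le\Pi_{k-1}+\Pi_k$, each link matrix is at least $(1/2-J\xi/4)I>0$.

At most $T^2\le2g$ indices are ever retired, so $|\mathcal R|\ge m/2$ throughout. A reserve index that is never retired thus has $B_i=I-\sum_t\alpha_{it}\tilde P_t$ with $0\le\alpha_{it}\le2$. An index retired at stage $t$ has a matrix of the same form, plus $m\mu_{ti}\tilde P_t$. By (17), (18) and $(2T+m)\xi\le3/m$, all these matrices are positive definite, and

$$B_i\ge m\mu_{ti}P_t\qquad\text{if $i$ is retired at stage $t$.}\tag{20}$$

**There is a good design.** For $1\le k\le K-1$, let $v_k$ be the unit vector whose entry at position $i_k$ is $\sqrt{\ell/(2\ell-1)}$ in block $(k,1)$ and $1/\sqrt{2\ell-1}$ in each of the blocks $(k,2),\ldots,(k,\ell)$. Let $v_0$ be any unit vector in level 0, and let $v_K$ be a unit vector in level $K$ with $v_K^\top F_Kv_K=\gamma$. Put

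$$W^\circ=\frac1J\sum_{k=0}^Kv_kv_k^\top.$$

Each initial $B_i$ has inner product 1 with $W^\circ$. Moreover $\langle P_t,W^\circ\rangle=0$ and $\langle C_k,W^\circ\rangle=0$ for all $t$ and $k$. By (18), the final matrices satisfy $\langle B_i,W^\circ\rangle\ge1-3/m$. Since $\phi$ is continuous at $W^\circ$,

$$\phi^*\ge\log(1-3/m)\ge-4/m.\tag{21}$$

**The output is not good.** Write $W=W_T$, $q_i=\langle B_i,W\rangle$ and $\delta=-\phi(W)$. We may assume $\delta<\infty$. The $q_i$ average to 1, so

$$\delta=\frac1m\sum_{i=1}^m(q_i-1-\log q_i).$$

Each summand is nonnegative and is at least $q_i/2-1$. Keeping only the retired indices and using (20), we get

$$\sum_{t=2}^T\langle P_t,W\rangle\le2\delta+\frac{2T^2}m.\tag{22}$$

Next, $\delta$ is the Kullback–Leibler divergence between the uniform distribution and $(q_i/m)$. Pinsker's inequality gives $m^{-1}\sum_i|q_i-1|\le\sqrt{2\delta}$. The anchor contributes $|\langle\Pi_0,W\rangle-1/J|/8$ to the left side. By (19), link $k$ contributes at least

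$$\frac1m\Big|\sum_iu_i(q_i-1)\Big|=\frac J{4m}\Big(\sum_iu_i^2\Big)|\langle\tilde C_k,W\rangle|\ge\frac1{10}|\langle\tilde C_k,W\rangle|,$$

where $u$ is the vector used for that link in (a). Hence

$$|\langle\Pi_0,W\rangle-1/J|+\sum_{k=1}^K|\langle C_k,W\rangle|\le10\sqrt{2\delta}+K\xi.\tag{23}$$

Block $(K,1)$ was selected after $W$ was submitted. Lemma 5, with $C=Q=F_K$, gives a matrix orthogonal to $W$ that is within $\xi/2$ of $F_K$ in operator norm. As $W\in\Omega$, it follows that $\langle F_K,W\rangle\le\xi/2$.

Now take the inner product of $W$ with the telescoping identity

$$\gamma\Pi_0=\sum_{k=1}^KC_k+\sum_{k=1}^{K-1}(F_k-O_k)+F_K.$$

Using (17), (22) and (23), together with $\gamma>1/2$ and $J\le3\ell^2/2$, we arrive at

$$\frac1{3\ell^2}\le\frac\gamma J\le10\sqrt{2\delta}+32\ell^2\delta+\frac{32\ell^2T^2}m+J\xi.\tag{24}$$

Since $m\ge8\cdot10^4T^2\ell^4$, the last two terms total less than $0.001/\ell^2$. If $\delta\le1/(2500\ell^4)$, the right side of (24) is less than $0.3/\ell^2$, which is impossible. Therefore $\delta>1/(2500\ell^4)$, and (21) gives

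$$\phi^*-\phi(W)\ge\delta-\frac4m>\frac1{3000\,\ell^4}.\qquad∎$$

## 5. Further remarks and an illustration

The two proofs split the exponent in the same way. Up to logarithms, Algorithm II has $\varepsilon^{-1/2}$ outer iterations. Each solves a convex problem with condition number $O(\varepsilon^{-1/2})$, at a cost of about $\varepsilon^{-1/4}$ evaluations. The instance of Section 4 has about $\varepsilon^{-1/2}$ levels, each of which causes a delay of about $\varepsilon^{-1/4}$ rounds.

The delay within a level comes from the forms $\|y_{k,s-1}-y_{k,s}\|^2$. They are a vector version of the tridiagonal quadratic in Nesterov (2004), and resemble the clock construction in Kitaev, Shen and Vyalyi (2002). One such form carries the identities of all $b$ candidates from a block to the next, at a cost that does not depend on $b$. This uses the off-diagonal entries of $W$. Accordingly, although Theorem 1 includes finite design spaces, we do not claim that the exponent $3/4$ is optimal for them.

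As an illustration outside statistics, let $A$ be the Gram matrix of nonzero vectors $z_1,\ldots,z_m\in\mathbb R^n$, and consider the semidefinite program

$$\sigma=\max\{\langle A,\Sigma\rangle:\Sigma\ge0,\ \Sigma_{jj}=1\text{ for all }j\}.$$

When $A$ is a graph Laplacian, this is the standard relaxation of the maximum cut problem, up to a constant factor. Write $\Sigma$ as the Gram matrix of unit vectors $v_j$. Then

$$\sqrt\sigma=\max_{v_1,\ldots,v_m}\Big\|\sum_jz_jv_j^\top\Big\|=\max_{\|U\|=1}\sum_j\|U^\top z_j\|=\max_{W\in\Omega}\sum_j(z_j^\top Wz_j)^{1/2}.$$

Thus $\log\sigma$ is the optimal value of criterion (iv), with $p=1/2$ and $M(W)=\operatorname{Diag}(z_j^\top Wz_j)$. This reformulation is due to Nesterov, and Zhao (2022) obtains an $O(\varepsilon^{-1}\log n)$ iteration bound for it. Taking $v_j$ proportional to $\hat W^{1/2}z_j$, Theorem 1 gives a feasible $\Sigma$ of value at least $e^{-\varepsilon}\sigma$ after $O(\varepsilon^{-3/4}\log^2(2n/\varepsilon))$ gradient evaluations.

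Both theorems have limits. Theorem 1 counts evaluations in exact arithmetic, and each outer iteration also requires a bounded number of $n\times n$ spectral decompositions. The constants were chosen to keep the proofs short, and we have not tested the algorithm numerically. We do not assert that $\phi$ increases at every iteration. Condition (5) also excludes the A-criterion, which the monotonicity theorem of Yu (2010) does cover.

Theorem 2 concerns deterministic algorithms with first-order access, matrices $B_i$ of unrestricted rank, and very large dimensions. It does not conflict with bounds that are logarithmic in $1/\varepsilon$ and polynomial in $n$. Whether randomization, or the assumption that every $B_i$ has rank one, permits an exponent below $3/4$ is not settled here.
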